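# Optimal values between the bounds in geometric programming with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set of optimal values of a posynomial geometric program whose exponents and coefficients vary independently in intervals with rational endpoints. If the duality gap is zero, the two bounds of this set are exactly computable, and each is algebraic or infinite. We show what prevents going beyond these bounds. Deciding whether every value between them is attained is Turing equivalent to deciding the first-order theory of the real exponential field, for which no unconditional algorithm is known. The hardness holds with zero duality gap and under the promise that the set is either $\{1,\infty\}$ or $[1,\infty]$, where $\infty$ is the value of an infeasible realization. Approximating the worst case finite optimal value within any fixed factor is at least as hard. We also prove that the positive numbers occurring as worst case finite optimal values are exactly the positive numbers definable without parameters in the real exponential field.

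**Keywords** Interval systems · Geometric programming · Optimal value range · Real exponential field · Decidability

**Mathematics Subject Classification** 90C30 · 90C31 · 65G40 · 03B25

## 1 Introduction

When the data of an optimization problem are known only up to intervals, its optimal value becomes a set. This set is usually summarized by its lower and upper bound. The summary can be poor, since the set may have gaps and one infeasible realization makes the upper bound infinite. It is therefore natural to ask what else can be computed.

Bounds for geometric programs with interval exponents were studied by Liu (2008). Hladík (2011) gave exact formulae for them under the assumption of zero duality gap, and Hladík (2024) investigated feasibility and the Slater condition for all realizations. Chassein and Goerigk (2019) proved hardness of the related robust problem with polyhedral uncertainty. Values between the bounds have been considered mainly in linear programming. Mostafaee et al. (2016) looked for a realization with a prescribed optimal value. Hladík (2018) studied the worst case *finite* optimal value and showed that computing it is NP-hard; see Radová Garajová and Rada (2026) for recent work.

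In this paper, we show that in geometric programming the obstacle goes beyond NP-hardness. An algorithm that tests for a gap between the bounds exists if and only if the theory of the real exponential field is decidable, which is a question of Tarski (1951). This is an equivalence and not a proof of undecidability, since Schanuel's conjecture implies that the algorithm exists. Independently of any conjecture, we determine the positive numbers that occur as worst case finite optimal values. They include $e$, $\ln 2$ and $2^{\sqrt2}$. The programs constructed for these results have independent intervals and zero duality gap, so the formulae of Hladík (2011) are exact for them. They also have infeasible realizations.

Equivalences with Tarski's question are known for the verification and training of neural networks (Isac et al. 2023; Hankala et al. 2023). There, the graph of a transcendental function is part of the model. In our setting every realization is convex in logarithmic variables, every rational realization is semialgebraic, and every interval occurs once. We recover the graph of the exponential function from a tangency condition.

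We need some terminology. A *box* is an interval vector with rational endpoints, and $\|\cdot\|$ is the maximum norm. An *exponential polynomial* is a function
$$E(\xi)=Q(\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_n}),$$
where $Q$ is a polynomial with rational coefficients. By $T_{\exp}$ we denote the set of first-order sentences true in $(\mathbb R,+,\cdot,<,0,1,\exp)$. *Definable* always means definable in this structure without parameters.

The following three theorems will be used.

**Theorem 1** (Wilkie 1996) *Every definable set is a coordinate projection of the real zero set of an exponential polynomial.*

*Proof* This is the model completeness theorem of Wilkie (1996). □

**Theorem 2** (Wilkie 1996) *Let an exponential polynomial $E$ in $n$ variables have a real zero. Then there are a point $\zeta\in\mathbb R^n$ and a vector $H=(H_1,\dots,H_n)$ of exponential polynomials such that $E(\zeta)=0$, $H(\zeta)=0$, and the Jacobian $H'(\zeta)$ is nonsingular.*

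*Proof* See Wilkie (1996), Theorem 5.1, or Macintyre and Wilkie (1996). □

**Theorem 3** (Macintyre and Wilkie 1996) *The theory $T_{\exp}$ is axiomatized by a recursive set of sentences together with the existential sentences in $T_{\exp}$. If Schanuel's conjecture holds, then $T_{\exp}$ is decidable.*

*Proof* See Macintyre and Wilkie (1996). Another proof of the second assertion is in Berarducci and Gallinaro (2026). □

## 2 The set of optimal values

Following the notation of Hladík (2011), consider the program
$$f(A,c)=\inf_{x>0}\ \sum_{i\in I_0}c_i\prod_{j=1}^n x_j^{a_{ij}}\quad\text{subject to}\quad \sum_{i\in I_k}c_i\prod_{j=1}^n x_j^{a_{ij}}\le1,\quad k=1,\dots,m, \tag{1}$$
where $I_0,\dots,I_m$ partition the index set of the terms. The exponents $a_{ij}\in[\underline a_{ij},\overline a_{ij}]$ and the positive coefficients $c_i\in[\underline c_i,\overline c_i]$ vary independently. A choice of all of them is a *realization*. Throughout the paper, all interval endpoints are rational.

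The dual of (1) is
$$\begin{aligned} g(A,c)=\sup_{y,z\ge0}\ &\prod_i\Big(\frac{c_i}{y_i}\Big)^{y_i}\prod_{k=1}^m z_k^{z_k}\\ \text{subject to}\quad&\sum_{i\in I_0}y_i=1,\qquad \sum_{i\in I_k}y_i=z_k\ \ (k=1,\dots,m),\qquad A^{\mathrm T}y=0.\end{aligned}\tag{2}$$
We put $f(A,c)=\infty$ if (1) is infeasible, and $g(A,c)=0$ if (2) is infeasible. We use three classical facts (Duffin and Peterson 1966; Duffin et al. 1967; Rockafellar 1970, Sect. 30).

- Always $g\le f$.
- If (1) has a point satisfying all constraints strictly and attains its infimum, then $g=f$.
- If (2) is feasible, then $g$ is the limit, as $\varepsilon\downarrow0$, of the optimal values of (1) with right-hand sides $1+\varepsilon$.

As in Hladík (2011), *zero duality gap* means that $f(A,c)=g(A,c)$ for all realizations.

Let $V\subseteq[0,\infty]$ be the set of the values $f(A,c)$ over all realizations, and put
$$\underline f=\inf V,\qquad \overline f=\sup V,\qquad \overline f_{\mathrm{fin}}=\sup\,(V\setminus\{\infty\}).$$
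The last quantity is the worst case finite optimal value. We consider it only if some realization is feasible.

We first record a consequence of the known formulae.

**Proposition 4** *If the duality gap is zero, then each of $\underline f$ and $\overline f$ is algebraic or infinite, and both can be computed exactly.*

*Proof* By Hladík (2011), Sect. 4.1, $\underline f$ is the least of the optimal values of $2^n$ geometric programs with rational data. By Sect. 4.2 of that paper, $\overline f$ is the value of (2) with $c=\overline c$ and with $A^{\mathrm T}y=0$ replaced by $\underline A^{\mathrm T}y\le0\le\overline A^{\mathrm T}y$.

This problem is itself the dual of a geometric program with rational data. That program arises from (1) by setting $c=\overline c$, replacing $x_j^{a_{ij}}$ by $u_j^{\overline a_{ij}}v_j^{-\underline a_{ij}}$, and adding $u_j^{-1}\le1$ and $v_j^{-1}\le1$. If the linear dual constraints are inconsistent, then $\overline f=0$. Otherwise, $\overline f$ is the limit described in the third fact above.

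Rational powers are semialgebraic. Hence both bounds are defined by explicit formulae in the ordered field of real numbers, and the quantifier elimination of Tarski (1951) applies. □

We call an interval geometric program *elementary* if its objective is $x_1$ and each constraint is a monomial inequality with exact data or has one of the forms
$$1+x_i\le x_j,\qquad\qquad x_i^{[0,1]}\le x_j .$$
Division by $x_j$ brings these constraints to the form (1). Our main results are the following two theorems.

**Theorem 5** *With an oracle for $T_{\exp}$, one can decide for every interval geometric program whether $V=[\underline f,\overline f]$. Conversely, $T_{\exp}$ is decidable with any oracle that solves one of the following problems for elementary programs with zero duality gap:*

1. *distinguish $V=\{1,\infty\}$ from $V=[1,\infty]$;*
2. *for a fixed positive integer $M$, distinguish $V=\{1,\infty\}$ from $V=[1,2^M]\cup\{\infty\}$.*

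In all these cases $\underline f=1$ and $\overline f=\infty$. Problem 1 shows that it is as hard as Tarski's question to tell whether the number 2 is an optimal value, or whether the finite optimal values are bounded. Problem 2 with $2^M>\lambda^2$ shows the same for approximating $\overline f_{\mathrm{fin}}$ within a factor $\lambda$.

**Theorem 6** *A real number $\theta>0$ equals $\overline f_{\mathrm{fin}}$ for some interval geometric program with rational endpoints if and only if $\theta$ is definable. For every definable $\theta>1$, there is an elementary program with zero duality gap such that $V=[1,\theta)\cup\{\infty\}$.*

Thus $\overline f_{\mathrm{fin}}$ cannot in general be written as the minimum or maximum of the optimal values of finitely many geometric, quadratic or other semialgebraic programs with rational data. In particular, no orthant decomposition of the kind used in Hladík (2011) computes it.

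Interval exponents are essential for this. If the exponents are exact, then $V\setminus\{\infty\}$ is semialgebraic over the rationals and can be computed by quantifier elimination. The same is true for interval quadratic programs. On the other hand, two interval exponents already give a transcendental value.

*Example 7* Consider the program
$$\inf\ x_1\quad\text{subject to}\quad x_1^{[-1,0]}+x_1x_2^{-1}\le1,\qquad \tfrac12\,x_2^{[0,1]}\le1,\qquad x_1,x_2>0 .$$
Denote the two exponents by $-\gamma$ and $\delta$. For $\gamma=0$ the program is infeasible. For $\gamma>0$ and $\delta=0$ its value is 1.

Let $\gamma,\delta>0$ and $b=2^{1/\delta}$. A value $s$ of $x_1$ is feasible exactly when $h(s)=s^{-\gamma}+s/b\le1$. Since $h$ is strictly convex, $s$ is the least feasible value if and only if $h(s)=1$ and $h'(s)\le0$. Given $h(s)=1$, the second condition says that $s\le(1+\gamma)^{1/\gamma}$. Hence $1<s<e$.

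Conversely, let $1<s<e$. Choose $\gamma\in(0,1]$ with $s\le(1+\gamma)^{1/\gamma}$, and put $b=s/(1-s^{-\gamma})$. Then $b\ge s^2/(s-1)\ge4$, so $\delta=1/\log_2b$ is admissible and gives the optimal value $s$. Therefore $V=[1,e)\cup\{\infty\}$.

## 3 Elementary programs

Both theorems will be derived from the following statement, which we prove in this section.

**Proposition 8** *Given an exponential polynomial $E$ and a box $\boldsymbol X$ on which $\xi_1\ge0$, one can compute two elementary programs with zero duality gap. The first has*
$$V=\{1,\infty\}\cup\{2^\tau\mid 0<\tau\le\xi_1\text{ for some }\xi\in\boldsymbol X\text{ with }E(\xi)>0\}.$$
*The second has $V=\{1,\infty\}$ if $E\le0$ on $\boldsymbol X$, and $V=[1,\infty]$ otherwise.*

### 3.1 Reduction to powers of two

The coefficients of our programs must be rational, so we first remove the base $e$. By a *binary expression* we mean an expression built from variables and rational constants by addition, multiplication and the function $u\mapsto2^u$.

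**Lemma 9** *From $E$ and $\boldsymbol X$ one can compute a binary expression $F(\xi,\kappa,\eta)$ such that, for every $\xi\in\boldsymbol X$,*
$$E(\xi)>0\iff F(\xi,\kappa,\eta)>0\ \text{ for some }\kappa\in[1,2],\ \eta\in[0,1].$$

*Proof* Let $E_\kappa$ arise from $E$ by replacing each $e^{\xi_j}$ by $2^{\kappa\xi_j}$. Bounding a derivative by interval arithmetic, we compute a positive integer $C$ such that
$$|E_\kappa(\xi)-E(\xi)|\le C\,|\kappa\ln2-1|,\qquad \xi\in\boldsymbol X,\ \kappa\in[1,2].$$
Put
$$D=\kappa(2^\eta-1)-\eta,\qquad F=\eta^3E_\kappa(\xi)-C\,(D^2+2\eta^4).$$
For $\eta\in[0,1]$ we have $0\le2^\eta-1-\eta\ln2\le\eta^2/2$, so $|D-\eta(\kappa\ln2-1)|\le\eta^2$. Consequently,
$$\eta^3|\kappa\ln2-1|\le\eta^2|D|+\eta^4\le D^2+2\eta^4 .$$
This gives $F\le\eta^3E(\xi)$, so $F>0$ implies $E(\xi)>0$.

Conversely, take $\eta\in(0,1]$ and $\kappa=\eta/(2^\eta-1)\in[1,1/\ln2]$. Then $D=0$, and $F/\eta^3=E_\kappa(\xi)-2C\eta$ tends to $E(\xi)$ as $\eta\downarrow0$. □

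We append $\kappa$ and $\eta$ to the vector $\xi$ and enlarge the box accordingly. It now suffices to prove Proposition 8 with a binary expression $F(\xi_1,\dots,\xi_n)$ in place of $E$.

Next, we evaluate $F$ by a sequence of functions $h_1,\dots,h_d$ on $\boldsymbol X$, where $h_j(\xi)=\xi_j$ for $j\le n$ and $h_d=F$. Each $h_j$ with $j>n$ is a rational affine function of its predecessors, or $2^{h_i}$, or $\log_2h_i$, with $i<j$. Products are obtained from the usual identity
$$uv=2^{\log_2(u+k)+\log_2(v+k)}-ku-kv-k^2,$$
where the integer $k$ satisfies $u+k\ge1$ and $v+k\ge1$ on $\boldsymbol X$.

Every nonlinear step gives a *pair* of indices $(i,j)$ with $h_j=2^{h_i}$. Using $2^u=2^k2^{u-k}$ and $\log_2v=k+\log_2(2^{-k}v)$ for large integers $k$, we arrange that
$$-B\le h_i\le-1\quad\text{on }\boldsymbol X$$
for all pairs $(i,j)$ and some positive integer $B$. All the required bounds are computable by interval arithmetic.

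Let $P$ be the set of vectors $t\in\mathbb R^d$ such that $(t_1,\dots,t_n)\in\boldsymbol X$, the equations of all affine steps hold for $t$, and
$$-B\le t_i\le-1,\qquad 2^{-B}\le t_j\le\tfrac12\qquad\text{for all pairs }(i,j).$$
This is a bounded rational polyhedron, and it contains $h(\xi)=(h_1(\xi),\dots,h_d(\xi))$ for every $\xi\in\boldsymbol X$. Define
$$\Delta(t)=\max_{(i,j)}|t_j-2^{t_i}|,$$
with $\Delta=0$ if there are no pairs.

**Lemma 10** *One can compute a positive integer $L$ such that $|t_d-F(t_1,\dots,t_n)|\le L\,\Delta(t)$ for all $t\in P$.*

*Proof* Put $\varepsilon_j=|t_j-h_j(t_1,\dots,t_n)|$, so that $\varepsilon_j=0$ for $j\le n$. At an affine step, the error is at most a known linear combination of earlier errors.

At an exponential step with pair $(i,j)$ we have $\varepsilon_j\le\Delta(t)+\varepsilon_i$, because $2^u$ is 1-Lipschitz for $u\le0$. At a logarithmic step with pair $(i,j)$ we have $\varepsilon_i\le2^{B+1}(\Delta(t)+\varepsilon_j)$, because $\log_2$ is $2^{B+1}$-Lipschitz on $[2^{-B},\infty)$. The claim follows by induction. □

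### 3.2 The tangent test

From now on, we work with the binary logarithms of the variables $x_j$. Let
$$\sigma(b)=\log_2(1+2^b).$$
Then $\sigma'(b)=2^{b-\sigma(b)}$, and both $\sigma'$ and $\sigma''$ take values in $(0,1)$.

The equation $v=2^u$ is nonconvex, so it cannot be imposed as a constraint. Instead, we give a system that collapses to the zero solution only if the equation holds. For fixed numbers $u,v,b$ and $\gamma^+,\gamma^-\in[0,1]$, consider the following system in the variables $r,w^+,w^-$:
$$\begin{aligned}
\sigma(b)&\le b-u-r, & 0\le r&\le1,\\
\sigma(b+w^+)+u+v-b&\le\gamma^+(1+w^+), & 0\le w^+&\le1,\\
\sigma(b+w^-)+u+v-b&\le\gamma^-(1+w^-), &\qquad -1\le w^-&\le0 .
\end{aligned}\tag{3}$$
If it is solvable, we call the maximum of $r+w^+-w^-$ its *slack*.

The idea is that the line $w\mapsto\gamma(1+w)$ has the same value and slope at $w=0$. At a point of tangency, the number $\gamma$ therefore equals both $v$ and $\sigma'(b)$.

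**Lemma 11** *Let $u\le-1$ and $0\le v\le\frac12$.*

1. *If (3) is solvable with slack $G$, then $|v-2^u|\le3G$.*
2. *If $v=2^u$, $b=\log_2\frac{v}{1-v}$ and $\gamma^+=\gamma^-=v$, then $r=w^+=w^-=0$ is the unique solution of (3).*

*Proof* 1. Since $|v-2^u|\le\frac12$, we may assume that $G<1$. Let $(r,w^+,w^-)$ attain the slack. The three variables occur in separate constraints, so $r$ and $w^+$ are as large as possible and $w^-$ is as small as possible. Moreover, $r<1$, $w^+<1$ and $w^->-1$. In particular, $r=b-u-\sigma(b)$.

Put
$$\varphi(w)=\sigma(b+w)+u+v-b=\sigma(b+w)-\sigma(b)-r+v$$
and
$$\psi(w)=(1+w)\varphi'(w)-\varphi(w).$$
By maximality, $\varphi(w)>\gamma^+(1+w)$ on $(w^+,1]$. Hence $\varphi(w^+)=\gamma^+(1+w^+)$ and $\varphi'(w^+)\ge\gamma^+$, which gives $\psi(w^+)\ge0$. In the same way, $\varphi(w^-)=\gamma^-(1+w^-)$ and $\varphi'(w^-)\le\gamma^-$, which gives $\psi(w^-)\le0$.

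Thus $\psi(w)=0$ for some $w\in[w^-,w^+]$, and $r+|w|\le G$. The equation $\psi(w)=0$ can be written as
$$v-\sigma'(b)=r+\big(\sigma(b)-\sigma(b+w)\big)+w\,\sigma'(b+w)+\big(\sigma'(b+w)-\sigma'(b)\big).$$
Each of the last three terms has absolute value at most $|w|$. Further, $\sigma'(b)=2^{u+r}$ and $u+r<0$, so $|\sigma'(b)-2^u|\le r$. Altogether,
$$|v-2^u|\le2r+3|w|\le3G.$$

2. Here $\sigma(b)=b-u$ and $\sigma'(b)=v$. The first line of (3) reduces to $r=0$. The other two inequalities become
$$\sigma(b+w^\pm)\le\sigma(b)+\sigma'(b)\,w^\pm .$$
By strict convexity of $\sigma$, they hold exactly for $w^\pm=0$. □

### 3.3 The program

Number the pairs by an index $l$. The variables of the program are $\rho$, $\mu$, the vector $t\in\mathbb R^d$, and $b_l,r_l,w_l^+,w_l^-$ for each $l$. We call $\mu$, the $t_j$ and the $b_l$ *controlled* variables. Choose an integer $N\ge B$ with $P\subseteq[-N,N]^d$.

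We minimize $2^\rho$ subject to
$$t\in P,\qquad \mu\le t_d,\qquad \rho\ge0, \tag{4}$$
$$2N\alpha_s\le s+N\le2N\beta_s,\qquad -N\le s\le N\qquad\text{for each controlled variable }s, \tag{5}$$
$$\text{the }l\text{th copy of (3), with }(u,v)=(t_i,t_j)\text{ for the }l\text{th pair }(i,j), \tag{6}$$
$$\mu-3L\sum_l\,(r_l+w_l^+-w_l^-)\le\delta\rho, \tag{7}$$
$$\rho\le t_1. \tag{8}$$
The parameters $\alpha_s,\beta_s,\gamma_l^+,\gamma_l^-$ and $\delta$ vary independently in $[0,1]$, and each occurs once. This is the first program of Proposition 8. The second is obtained by omitting (8).

Let us check that both can be written as elementary programs. We split each inequality containing $\gamma^\pm$ by a new variable $q^\pm$:
$$\sigma(b+w^\pm)\le q^\pm-u-v+b,\qquad \gamma^\pm(-1-w^\pm)\le-q^\pm,\qquad 0\le q^\pm\le2 .$$
This does not change the possible values of the other variables, since one may take $q^\pm=\gamma^\pm(1+w^\pm)$.

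Every constraint now has one of the shapes
$$\ell\le\ell',\qquad \sigma(\ell)\le\ell',\qquad \gamma\ell\le\ell',$$
where $\ell,\ell'$ are rational affine functions and $\gamma$ is a parameter. In the last two shapes, we replace $\ell$ and $\ell'$ by auxiliary variables, each tied to its affine function by two linear inequalities.

Finally, we clear denominators and replace each variable $s$ by $x=2^s$, with $x_1=2^\rho$. The linear inequalities become monomial inequalities whose exponents are integers and whose coefficients are integer powers of two. The other two shapes become $1+x_i\le x_j$ and $x_i^\gamma\le x_j$.

**Lemma 12** *Both programs have zero duality gap.*

*Proof* Fix a realization and write its constraints as $p_k(x)\le1$, $k=1,\dots,m$. For each $C\ge1$, the set
$$S_C=\{x>0\mid x_1\le C,\ p_k(x)\le C\ \text{for all }k\}$$
is compact. Indeed, on this set $\rho$ is bounded because $x_1\le C$ and $x_1^{-1}\le C$. The controlled variables and the variables $r_l,w_l^\pm,q_l^\pm$ have explicit two-sided bounds, which remain finite when relaxed. Each auxiliary variable stays at a bounded distance from an affine function of these variables and $\rho$.

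For an integer $K\ge2$, consider the geometric program
$$f_K=\inf\ x_1x_0^K\quad\text{subject to}\quad p_k(x)\,x_0^{-1}\le1\ \ (k=1,\dots,m),\qquad x_0^{-1}\le1 .$$
Taking $x_0$ large gives a strictly feasible point. Every feasible point satisfies $x_0\ge1$ and $x_1\ge x_0^{-1}$. Hence $f_K\ge1$, and a feasible point with objective value at most $C$ satisfies
$$1\le x_0\le C^{1/(K-1)},\qquad x\in S_C. \tag{9}$$
So the infimum is attained, and $f_K$ equals the value of the dual.

The dual variable $y'$ of the last constraint contributes the factor 1 to the dual objective. The orthogonality condition for $x_0$ reads $K-\sum_kz_k-y'=0$. Thus the dual is (2) with the additional constraint $\sum_kz_k\le K$, and $f_K\le g\le f$.

If $g=\infty$, we are done. Otherwise, apply (9) with $C=g$ to the minimizers and let $K\to\infty$. Then $x_0\to1$, and a subsequence of the points $x$ converges to a feasible point of the original realization with $x_1\le g$. Hence $f\le g$. □

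*Proof of Proposition 8* It remains to determine $V$. All optimal values are at least 1, since $\rho\ge0$. Taking $\alpha_s=1$ and $\beta_s=0$ gives an infeasible realization, so $\infty\in V$.

1. (No other values occur) Consider a realization with $1<f<\infty$ and any feasible point. Keep the controlled variables and $\rho$ fixed, and replace each $(r_l,w_l^+,w_l^-)$ by a solution attaining the slack $G_l$ of its system. The point remains feasible.

Put $G=\sum_lG_l$. If $\mu-3LG\le0$, we could set $\rho=0$, contrary to $f>1$. By Lemma 11, $\Delta(t)\le3G$. For $\xi=(t_1,\dots,t_n)\in\boldsymbol X$, Lemma 10 now yields
$$F(\xi)\ge t_d-L\Delta(t)\ge\mu-3LG>0 .$$
In the first program we have, in addition, $\log_2f\le\rho\le\xi_1$.

2. (All the stated values occur) Let $\xi\in\boldsymbol X$. The choice $\alpha_s=\beta_s=(s^*+N)/(2N)$ fixes a controlled variable $s$ at any prescribed $s^*\in[-N,N]$. In this way we fix $t=h(\xi)$. We fix each $b_l$ and choose $\gamma_l^\pm$ as in the second part of Lemma 11. This is possible because $v\in[2^{-B},\frac12]$ implies $\log_2\frac v{1-v}\in[-B,0]$. We also fix $\mu$ at a value in $[-N,F(\xi)]$.

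All $r_l$ and $w_l^\pm$ are then zero. The only remaining conditions are $\mu\le\delta\rho$, $\rho\ge0$ and, in the first program, $\rho\le\xi_1$.

The choice $\mu=\min\{F(\xi),0\}$ gives the optimal value 1. Now let $F(\xi)>0$ and $\tau>0$, with $\tau\le\xi_1$ in the case of the first program. Choose
$$\mu=\min\{F(\xi),\tau\},\qquad \delta=\mu/\tau\in(0,1].$$
The least feasible $\rho$ is then $\tau$, so $2^\tau\in V$. □

The width of the intervals plays no role in the construction. For rational $\varepsilon>0$, the constraint $\gamma\ell\le\ell'$ is equivalent to $(1+\varepsilon\gamma)\ell\le\ell+\varepsilon\ell'$. Hence Proposition 8, and with it Theorems 5 and 6, remain true when $[0,1]$ is replaced by $[1,1+\varepsilon]$ in the definition of an elementary program.

## 4 Values between the bounds

Proposition 8 concerns strict inequalities on boxes. To pass to equations, we use a fixed point test of the kind familiar from interval analysis (Moore 1977).

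**Lemma 13** *Let $H=(H_1,\dots,H_n)$ be exponential polynomials with $H(\zeta)=0$ and $H'(\zeta)$ nonsingular. Then there are a nonsingular rational matrix $R$, a box $\boldsymbol X\ni\zeta$ and a positive integer $C$ such that, for all $\xi\in\boldsymbol X$,*
$$\xi-RH(\xi)\in\boldsymbol X,\qquad \|\xi-\zeta\|^2\le C\sum_iH_i(\xi)^2 .$$

*Proof* Choose a rational $R$ with $\|I-RH'(\zeta)\|<\frac12$. It is necessarily nonsingular. The map $\Phi(\xi)=\xi-RH(\xi)$ satisfies $\|\Phi(\xi)-\zeta\|\le\frac12\|\xi-\zeta\|$ in a neighborhood of $\zeta$.

Inside this neighborhood, take a cube $\boldsymbol X$ with rational radius $r>0$ and rational midpoint $\xi_c$ such that $\|\xi_c-\zeta\|\le r/3$. For $\xi\in\boldsymbol X$,
$$\|\Phi(\xi)-\xi_c\|\le\tfrac12\cdot\tfrac43r+\tfrac13r=r .$$
Moreover,
$$\|RH(\xi)\|\ge\|\xi-\zeta\|-\|\Phi(\xi)-\zeta\|\ge\tfrac12\|\xi-\zeta\|.$$
So any integer $C\ge4\|R\|^2$ will do. □

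### 4.1 Gaps in the range

The following search for a nonsingular system is modeled on Macintyre and Wilkie (1996). The oracle takes over the part played there by Schanuel's conjecture.

*Proof of Theorem 5* Since $x^a=\exp(a\ln x)$, the set $V\setminus\{\infty\}$ is defined by a formula that can be written down from the data. The existence of an infeasible realization is likewise expressed by a sentence. Hence $V=[\underline f,\overline f]$ is expressed by a sentence, and an oracle for $T_{\exp}$ decides it.

Conversely, suppose that we have an oracle for problem 1 or for problem 2. Then we can decide every statement of the form
$$E(\xi)\le0\quad\text{for all }\xi\in\boldsymbol X, \tag{10}$$
where $E$ is an exponential polynomial and $\boldsymbol X$ is a box. To do so, we add a new first variable that ranges over $[0,M]$ and does not occur in $E$, taking $M=1$ for problem 1. We then give the oracle the second program of Proposition 8 in the case of problem 1, and the first in the case of problem 2. Statement (10) holds exactly when $V=\{1,\infty\}$.

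Now let $E$ be any exponential polynomial in $n$ variables. We enumerate all quadruples $(H,R,\boldsymbol X,C)$ consisting of $n$ exponential polynomials, a nonsingular rational matrix, a box and a positive integer. For each quadruple we test whether
$$\xi-RH(\xi)\in\boldsymbol X\quad\text{and}\quad E(\xi)^2\le C\sum_iH_i(\xi)^2\qquad\text{for all }\xi\in\boldsymbol X. \tag{11}$$
This amounts to $2n+1$ statements of the form (10).

If (11) holds, Brouwer's theorem gives a point $\xi\in\boldsymbol X$ with $RH(\xi)=0$. Then $H(\xi)=0$, and so $E(\xi)=0$.

On the other hand, suppose that $E$ has a real zero. Take $\zeta$ and $H$ from Theorem 2, and $R$ and $\boldsymbol X$ from Lemma 13. The function $E$ is Lipschitz on $\boldsymbol X$ and vanishes at $\zeta$, so (11) holds for large $C$. Thus the search succeeds if and only if $E$ has a real zero.

Every existential sentence can be converted effectively into the statement that an exponential polynomial has a real zero. One removes negations, names the arguments of exponentials by new variables, replaces $u>0$ by $uv^2=1$ with a new variable $v$, and combines equations by products and sums of squares.

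Hence the existential sentences of $T_{\exp}$ can be enumerated with the oracle. By Theorem 3, so can all of $T_{\exp}$. To decide a sentence, we run this enumeration until the sentence or its negation appears. □

### 4.2 The worst case finite optimal value

*Proof of Theorem 6* The set $V\setminus\{\infty\}$ is definable, and therefore so is its supremum whenever it is finite.

Conversely, let $\theta>1$ be definable. Then $\lambda=\log_2\theta>0$ is definable too. By Theorem 1, there is an exponential polynomial whose zero set is nonempty and lies in the hyperplane $\xi_1=\lambda$. Theorem 2 provides a system $H$ with a nonsingular zero $\zeta$ such that $\zeta_1=\lambda$.

Take $\boldsymbol X$ and $C$ from Lemma 13, and let $M$ be an integer upper bound for $\xi_1$ on $\boldsymbol X$. On the box $[0,M]\times\boldsymbol X$, consider the exponential polynomial
$$E(\xi_0,\xi)=(\xi_1-\xi_0)^3-MC\sum_iH_i(\xi)^2 .$$
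If $E(\xi_0,\xi)>0$, then $0<\xi_1-\xi_0\le M$ and
$$M(\xi_1-\xi_0)^2\ge(\xi_1-\xi_0)^3>MC\sum_iH_i(\xi)^2\ge M(\xi_1-\lambda)^2 .$$
Hence $\xi_1-\xi_0>|\xi_1-\lambda|$, which implies $\xi_0<\lambda$. On the other hand, $E(\xi_0,\zeta)=(\lambda-\xi_0)^3>0$ for every $\xi_0\in[0,\lambda)$.

The first program of Proposition 8, with $\xi_0$ as the first coordinate, therefore has
$$V=\{1,\infty\}\cup\{2^\tau\mid0<\tau<\lambda\}=[1,\theta)\cup\{\infty\}.$$

For a definable $\theta\in(0,1]$, choose an integer $k$ with $k\theta>1$, construct the program for $k\theta$, and divide its objective by $k$. □

Our construction uses realizations without strictly feasible points. If every realization has such a point and all feasible sets lie in one compact subset of the positive orthant, then the question of gaps is trivial. In that case $f(A,c)$ is upper semicontinuous by strict feasibility and convexity, and lower semicontinuous by compactness, so $V=[\underline f,\overline f]$. We do not know whether testing $V=[\underline f,\overline f]$ remains as hard as deciding $T_{\exp}$ when strict feasibility of all realizations is assumed without compactness.

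## References

Berarducci A, Gallinaro F (2026) On the elementary theory of the real exponential field. arXiv:2603.08365

Chassein A, Goerigk M (2019) On the complexity of robust geometric programming with polyhedral uncertainty. Oper Res Lett 47(1):21–24

Duffin RJ, Peterson EL (1966) Duality theory for geometric programming. SIAM J Appl Math 14(6):1307–1349

Duffin RJ, Peterson EL, Zener C (1967) Geometric programming: theory and application. Wiley, New York

Hankala T, Hannula M, Kontinen J, Virtema J (2023) Complexity of neural network training and ETR: extensions with effectively continuous functions. arXiv:2305.11833

Hladík M (2011) Optimal value bounds in nonlinear programming with interval data. Top 19(1):93–106

Hladík M (2018) The worst case finite optimal value in interval linear programming. Croat Oper Res Rev 9(2):245–254

Hladík M (2024) Strong solvability of restricted interval systems and its applications in quadratic and geometric programming. Linear Algebra Appl 693:4–21

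Isac O, Zohar Y, Barrett C, Katz G (2023) DNN verification, reachability, and the exponential function problem. arXiv:2305.06064

Liu ST (2008) Posynomial geometric programming with interval exponents and coefficients. Eur J Oper Res 186(1):17–27

Macintyre A, Wilkie AJ (1996) On the decidability of the real exponential field. In: Odifreddi P (ed) Kreiseliana: about and around Georg Kreisel. A K Peters, Wellesley, pp 441–467

Moore RE (1977) A test for existence of solutions to nonlinear systems. SIAM J Numer Anal 14(4):611–615

Mostafaee A, Hladík M, Černý M (2016) Inverse linear programming with interval coefficients. J Comput Appl Math 292:591–608

Radová Garajová E, Rada M (2026) Heuristics for the worst optimal value of interval transportation problems. arXiv:2602.01209

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

Tarski A (1951) A decision method for elementary algebra and geometry, 2nd edn. University of California Press, Berkeley

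Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J Am Math Soc 9(4):1051–1094
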